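# Catastrophe Design under Noise: How Small an Advantage Can a Flat Tax Select?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A temporary tax that treats two competing technologies alike can move a population of Q-learning agents from the wasteful one to the efficient one. In the deterministic model of Leonardos, Sakos, Courcoubetis and Piliouras, this works for every cost advantage γ > 0 and every intensity α > 1 of network effects. How small can the advantage be once payoffs fluctuate?

We add Brownian payoff shocks of small amplitude σ and find the exact exponent for tax schedules that are fixed in advance and last a time polynomial in 1/σ. For 1 < α < 4 the threshold is γ ≈ σ^{3/2}, and for α = 4 it is γ ≈ σ^{5/3}. One rise and fall of the tax attains these thresholds. If γ is smaller by a power of σ, every schedule needs stretched-exponential time to do noticeably better than a coin toss. For α > 4 there is no polynomial threshold. For every A, a bounded oscillating tax of polynomial duration selects the efficient technology with probability close to one whenever γ ≥ σ^A.

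## 1 Introduction

Network effects can keep a wasteful technology in place long after a cheaper one appears. Leonardos, Sakos, Courcoubetis and Piliouras [1] showed that a planner can end such a lock-in without favoring either side. A flat tax acts on Q-learning agents like a temperature. Raising it destroys the incumbent equilibrium in a catastrophe, and removing it lets the population settle on the efficient technology.

Their paper also makes two robustness claims. The mechanism tolerates state-dependent perturbations smaller than min{γ, 1−γ}, where γ is the cost advantage (Theorem 3). It also applies for every intensity α > 1 of network effects (Theorem 4). The first claim says nothing about fluctuations that exceed γ. One may hope that random fluctuations average out under a well-chosen schedule. We determine how far this is true, and find that the answer changes abruptly with α.

**Our model.** We keep the game and the learning dynamics of [1] and add white noise of amplitude σ to the payoff difference. The planner announces a finite sequence of tax levels and holding times. These may depend on all parameters, but not on the realized shocks.

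**Our results: three regimes.** The first result limits all such schedules, however high their levels and however often they reverse direction.

**Theorem** (informal statement of Proposition 1 and Theorem 1). *Let κ = 3/2 for 1 < α < 4 and κ = 5/3 for α = 4, and let σ → 0. If γ ≫ σ^κ, one rise and fall of the tax selects the efficient technology with probability close to one. If γ ≤ σ^{κ+ε} with 0 < ε ≤ 1/2, every schedule of duration at most exp(σ^{−ε/5}) selects it with probability at most 1/2 + o(1).*

This covers the baseline case α = 2 of [1]. The second result shows that the range α ≤ 4 cannot be enlarged, even at the price of a larger exponent.

**Theorem** (informal statement of Theorem 2). *Fix α > 4 and any A > 0. For small σ, a schedule with bounded levels and duration polynomial in 1/σ selects the efficient technology with probability close to one whenever γ ≥ σ^A.*

For α ≤ 4, the population quickly forgets everything except which technology leads, and one bit cannot accumulate much evidence about γ. For α > 4, an oscillating tax can maintain order ln(1/σ) distinguishable market shares. The population can use them as the memory of a computation that amplifies γ.

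**Other related work.** Equilibrium selection by temperature or flat taxes is studied in [1–4] for deterministic dynamics. Kondepudi and Nelson [5] observed that slow passage through a noisy pitchfork bifurcation makes the choice of branch sensitive to a bias far below the noise level. Proposition 1 is a version of their effect. Berglund and Gentz [6] give a rigorous analysis of slow passage in the symmetric case. These works treat particular sweeps. We know of no earlier bound for arbitrary non-monotone schedules, and no earlier counterpart of Theorem 2.

We borrow several ideas. Amplification by AND–OR formulas is due to Valiant [7]. Its use with little memory, and the weakness of two-state memories, belong to the coin problem of Brody and Verbin [8]. Our coupling adapts the skew-product decomposition of squared Bessel processes [9]. Lemma 5 follows the idea, developed by Lawson [10], that half-spaces are the only obstructions for semigroups in solvable Lie groups. Approximation of maps by flows of small control families is studied in [11]; our family consists of one uncontrolled field and a dilation that can only contract.

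**Outline.** Sections 2 and 3 define the game and the dynamics. Section 4 gives the lower bound and Section 5 the mechanism for α > 4. The proofs are in Appendices A and B.

## 2 Model: Population Game

A fraction x of the population uses the wasteful technology W, and the rest uses S. With the normalization of [1], the payoffs are

$$u(W,x)=x^{\alpha-1}-\gamma,\qquad u(S,x)=(1-x)^{\alpha-1},$$

where α > 1 and γ ∈ (0,1). We use the coordinate y = ln(x/(1−x)) and write

$$h(y)=x^{\alpha-1}-(1-x)^{\alpha-1},\qquad H(y)=h(y)/y,\qquad a=H(0)=h'(0).$$

**Notation 1.** Let k = 5 if α = 4, and k = 3 otherwise. Set κ = 2k/(k+1). The letters c and C denote positive constants that depend only on α and may change between occurrences.

**Lemma 1.** *The function h is odd and analytic, and increases from −1 to 1. The functions 1−h, h′ and h″ decay exponentially at +∞. Near zero, h(y) = ay + by^k + O(y^{k+2}), with b < 0 for α ≤ 4 and b > 0 for α > 4. For α ≤ 4, h is strictly concave on (0,∞), and*

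$$H(wy)-H(y)\ge c(1-w^2)\frac{y^{k-1}}{1+y^k}\qquad(y>0,\ |w|\le1).\tag{1}$$

## 3 Behavioral Model

In the coordinate y, the Q-learning dynamics of [1] read ẏ = h(y) − γ − Ty, where T ≥ 0 is the tax parameter. Adding shocks to the payoff difference gives

$$dY_s=\big(h(Y_s)-\gamma-T(s)Y_s\big)\,ds+\sigma\,dB_s,\qquad Y_0=y_0\ge0,\tag{2}$$

where B is a standard Brownian motion.

A *schedule of duration t* is a deterministic step function T ≥ 0 with finitely many pieces that vanishes after time t. It *succeeds* if Y_s → −∞, that is, if x → 0.

We use two standard facts. First, solutions driven by the same noise are increasing in y₀ and decreasing in γ; we call this *comparison*. Second, once the tax has been removed, the scale function gives the probability of success from y as

$$\frac{\int_y^\infty e^{-2\Phi(z)/\sigma^2}dz}{\int_{-\infty}^\infty e^{-2\Phi(z)/\sigma^2}dz},\qquad \Phi(z)=\int_0^z h(u)\,du-\gamma z.\tag{3}$$

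**Notation 2.** Let ℓ = σ^{2/(k+1)} and Λ = ℓ^{1−k}. Then ℓ^k = σ^κ, σ²Λ = ℓ² and Λ/σ² = σ^{−2κ}.

## 4 Analysis: The Limit of Catastrophe Design

The mechanism of [1] already works far below the noise level, provided the tax pauses at T = a on its way down.

**Proposition 1.** *Fix α > 1, y₀ ≥ 0 and ε > 0. There is M such that, for all small σ, a schedule with levels ⟨1 + sup h′, a, 0⟩ and duration O(Λ) succeeds with probability at least 1−ε for every γ ∈ [Mσ^κ, 1).*

For α ≤ 4, no schedule of polynomial duration improves on this by more than a polylogarithmic factor.

**Theorem 1 (Limit for all schedules).** *Fix 1 < α ≤ 4. Let σ be sufficiently small and let ln(1/σ) ≤ λ ≤ σ^{−1/10}. For all y₀ ≥ 0 and γ ∈ (0,1), every schedule of duration at most e^λ succeeds with probability at most*

$$\tfrac12+4\lambda^4\gamma\sigma^{-\kappa}+Ce^{-\lambda}.$$

Taking λ = σ^{−ε/5} gives the statement in the introduction.

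The proof cuts time into blocks over which |Y| forgets its initial value. After a change of variables, the advantage γ alters the law of one block by a factor of essentially 1 ± λ⁴γσ^{−κ}. There may be exponentially many blocks, but their effects do not add up. Only the blocks next to the last zero of Y influence the outcome.

**Remark 1.** The bound extends by averaging to random schedules that are independent of B. It does not cover feedback. A planner who observes x could wait for a fluctuation toward a chosen technology and then remove the tax. That would favor one side regardless of its cost.

## 5 Amplification Mechanism for Strong Network Effects

Let α > 4. By Lemma 1, we can fix y\* > 0 such that H is strictly increasing on [0, 2y\*]. Away from zero, X = |Y| satisfies

$$dX=(h(X)+\theta-TX)\,ds+\sigma\,dB,\tag{4}$$

after changing the sign of B if necessary. Here θ = +γ when S leads and θ = −γ when W leads. The mechanism tests the sign of θ and destabilizes the leader if it fails the test.

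**Phase 1: Reset.** Two constant tax levels bring |Y| close to y\*.

**Phase 2: Test.** An oscillating tax divides a neighborhood of y\* into order ln(1/σ) cells and moves the state between them. It also turns the shocks into coin tosses whose bias depends slightly on θ, and evaluates an AND–OR formula on those tosses. If S leads, |Y| ends above y\* with probability close to one. If W leads, it ends below y\* with probability at least about 1/4.

**Phase 3: Selective catastrophe.** At the level T = H(y\*), the point y\* is a tipping point. A leader above it keeps its lead. If W is below it, the population collapses to an even split, and S then takes the lead with probability at least 1/2.

**Phase 4: Repetition and release.** Phases 1–3 are repeated a constant number of times. After a final reset, the tax is removed.

The planner observes nothing during these phases. All intermediate results are stored in the market share.

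**Theorem 2 (Amplification mechanism).** *Fix α > 4, y₀ ≥ 0, A > 0 and ε > 0. For all small σ, there is a schedule of duration σ^{−O(1)} that succeeds with probability at least 1−ε for every γ ∈ [σ^A, 1). Its levels are bounded by a constant that depends only on α. The exponent in the duration depends only on α and A.*

**Corollary 1.** *Consider the exponents A such that, for γ = σ^A and all small σ, schedules of duration polynomial in 1/σ achieve success probability at least 2/3. Their supremum is 3/2 for 1 < α < 4, is 5/3 for α = 4, and is infinite for α > 4.*

**Properties and implementation.** The mechanism is temporary and neutral. By symmetry, the same construction selects W when W is the cheaper technology. However, it needs precise tuning and has very large constants. Its purpose is to show where the lower bound ends, and we do not propose it as a policy.

## 6 Conclusions

For α ≤ 4, a single catastrophe has the best possible noise exponent among schedules of polynomial duration that are fixed in advance. For α > 4, no polynomial barrier exists. We have not determined the optimal power of λ in Theorem 1, or the least duration in Theorem 2. It also remains open whether the same three regimes arise from the sampling noise of a finite population.

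## A Omitted Proofs: Sections 2 and 4

### A.1 Preliminaries

*Proof of Lemma 1.* With v = y/2, we have h = 2 sinh((α−1)v)/(2 cosh v)^{α−1}. Differentiating in y gives

$$h'=a\,\frac{\cosh((\alpha-2)v)}{\cosh^\alpha v},\qquad \frac{2h''}{h'}=(\alpha-2)\tanh((\alpha-2)v)-\alpha\tanh v .$$

The decay claims follow. The last expression equals (α−1)(α−4)v + O(v³). At α = 4 it equals −4 tanh³v/(1 + tanh²v). This gives the expansion and the sign of b.

For v > 0, the expression is negative when α ≤ 3, because |α−2| ≤ 1. It is negative when 3 < α ≤ 4, because tanh((α−2)v) < (α−2) tanh v.

Hence, for α ≤ 4, the function h − yh′ is positive on (0,∞), has order y^k at zero, and tends to 1. Therefore −H′(y) ≥ c y^{k−2}/(1+y^k). Integrating from |w|y to y gives (1). ∎

*Proof of Proposition 1.* By comparison, take γ = Mσ^κ. Hold the first level for time 2 ln(1/σ). Itô's formula gives 𝔼Y² = O(σ²) = o(ℓ²).

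Next hold T = a for time Λ/M. In the clock τ = s/Λ, the process Z = Y/ℓ satisfies

$$dZ=(-M+O(|Z|^k))\,d\tau+dB_\tau .$$

For large M, with probability at least 1−ε/2, both |Z₀| and sup_{τ≤1/M}|B_τ| are at most 1/10. In that case |Z| stays below 2 and Z ends below −1/2.

Finally set T = 0. Since ℓ/σ → ∞, comparison with γ = 0 and (3) give success from Y ≤ −ℓ/2 with probability 1 − o(1). ∎

**Lemma 2 (Escape).** *Let dz = β dτ + v dB. Suppose that β is adapted and zβ ≥ Kz² whenever |z| < w, where K ≥ 0. Suppose that v is deterministic, bounded and at least v₀ > 0. For τ ≥ 1, the probability that |z| < w throughout [0,τ] is at most 2w e^{−Kτ/2}/v₀.*

*Proof.* Until exit, z² has drift at least 2Kz² + v² and diffusion coefficient 2v√(z²). We use the comparison theorem [12, Ch. VI]: two processes with the same noise and the same ½-Hölder diffusion coefficient remain ordered if their drifts are separated by a Lipschitz function. Thus z² dominates a copy of G², where dG = KG dτ + v dB and G₀ = 0. The variable G_τ is Gaussian with variance at least v₀²e^{Kτ}/2. Bounding its density gives the claim. ∎

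### A.2 Proof of Theorem 1

By comparison, take y₀ = 0. Put t = 2e^λ, δ = e^{−10λ}, and

$$R(s)=\int_0^s e^{-\int_u^sT}\,du,\qquad\text{so that}\qquad R'=1-TR,\quad R(s)\le s .$$

Cut [0,t] into *blocks* (s_{j−1}, s_j], j = 1,…,n, on which ∫ds/(R+Λ) equals L = C₁λ². The last block may be incomplete. The constant C₁ is chosen in Lemma 3. Note that n ≤ e^λ.

**An envelope.** Let dX = (β − TX)ds + σ dB with |β| ≤ 1, and suppose |X_r| ≤ 2R(r) + K for some K ≥ 0. Except with probability δ,

$$|X_s|\le2R(s)+K+1\qquad(r\le s\le t).\tag{5}$$

Indeed, except with probability Ct e^{−c/σ²} ≤ δ, we have σ|B_s − B_u| ≤ 1 + s − u for all u ≤ s ≤ t. Let μ be the probability measure on [r,s] with distribution function u ↦ exp(−∫_u^s T). In the variation-of-constants formula, the noise term equals σ∫(B_s − B_u)μ(du). Its modulus is therefore at most 1 + ∫_r^s exp(−∫_u^s T)du. The drift term is bounded by the same integral, which gives (5).

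**Lemma 3 (Forgetting).** *Let γ = 0. Start two solutions at the beginning r of a complete block, from states of modulus at most 2R(r) + 1. At the end of the block, the laws of their moduli are within 2δ in total variation.*

*Proof.* By symmetry, let the initial states be 0 ≤ y < y′. Let X be the solution from y′, up to its first zero. With an independent Brownian motion B′, solve

$$d\varphi=\tan\varphi\Big[H(X\sin\varphi)-H(X)+\frac{\sigma^2}{2X^2}\Big]ds+\frac\sigma X\,dB'$$

from φ = arcsin(y/y′) until |φ| reaches π/2. By Itô's formula, V = X sin φ satisfies

$$dV=(h(V)-TV)\,ds+\sigma(\sin\varphi\,dB+\cos\varphi\,dB').$$

So V is a solution from y. When |φ| reaches π/2, continue with V = ±X. It suffices to show that this happens within the block, except with probability 2δ.

Condition on a path X that obeys (5), and use the clock dτ = q ds, where

$$q=\frac{\sigma^2}{X^2}+\frac{X^{k-1}}{1+X^k}.$$

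For X ≤ 1 we have q ≥ c/Λ, and for X ≥ 1 we have q ≥ 1/(2X). Hence q ≥ c/(R+Λ), and the block has τ-length at least cL. If X reaches zero, the available τ-time is infinite, because ln X can tend to −∞ only if its quadratic variation diverges. Also σ²/X² ≥ e^{−5λ}q.

In this clock, (1) shows that Lemma 2 applies to φ with w = π/3, K = c and v₀ = e^{−5λ/2}. So, from any state, u = cos φ reaches a value at most 1/2 within time Cλ with probability at least 1/2.

In the original clock, the drift of u is

$$-\frac{\sin^2\varphi}{u}\big[H(X\sin\varphi)-H(X)\big]-\frac{\sigma^2}{2X^2u}.$$

By (1), this is at most −cq(u + e^{−5λ}) while u ≤ 3/4. Thus both u and (u + e^{−5λ})e^{cτ} are supermartingales until u leaves (0,3/4). Starting from u ≤ 1/2, the first shows that exit at 3/4 has probability at most 2/3. The second shows that failure to exit within time Cλ has probability at most 1/6.

Each τ-interval of length Cλ therefore achieves coupling with conditional probability at least 1/12. For large C₁, the block contains enough such intervals to reduce the failure probability to δ. ∎

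Blocks can be very long when the tax is low. The next lemma shows that the population is then far from an even split. Put w = 1/(100λ) and R₀ = C₂λ², with C₂ so large that 1 − h(wR₀/4) ≤ δ.

**Lemma 4.** *Let γ = 0 and R(s) > R₀. Define s⁻ by ∫_{s⁻}^s du/R(u) = 1. From any state at time s⁻, the probability that |Y_s| < wR(s)/2 is at most δ.*

*Proof.* The time s⁻ exists because R(u) ≤ u. In the clock dτ = du/R, we have d ln R/dτ ≤ 1, so R ≥ R₀/e on [s⁻,s]. The process z = Y/R satisfies

$$dz=(h(Rz)-z)\,d\tau+\sigma R^{-1/2}dB_\tau .$$

Its volatility lies in [e^{−2λ}, σ]. Since h is concave on (0,∞) and h(Rw) ≥ 1/2, Lemma 2 applies with K = 1/(2w) − 1. Hence |z| ≥ w at some time in the window, except with probability δ/2.

The drift points outward on (−w,w). A return to |z| = w/2 therefore requires an oscillation of w/2 in the martingale part. This has probability at most Ce^{−cw²/σ²} ≤ δ/2. ∎

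*Proof of Theorem 1.* Put η = λ⁴γσ^{−κ}. We may assume η ≤ 1, so in particular γ ≤ w/4.

**Step 1: Localizing the advantage.** The process Y + γR has drift h(y) − Ty + ϑ(s,y), where

$$\vartheta(s,y)=h(y-\gamma R(s))-h(y),\qquad|\vartheta|\le\min\{2,C\gamma R\}.$$

Let ℙ̃ be its law on [0,t]. Let ℙ̂ be the law obtained by replacing ϑ with ϑ·1{R ≤ R₀}, and let ℙ⁰ be the law with ϑ = 0. Write Z for the coordinate process.

Within one block, the set {R ≤ R₀} has length at most L(R₀+Λ) ≤ 2LΛ. Given the state at the start of the block, Girsanov's theorem gives the density of ℙ̂ with respect to ℙ⁰ on the block as f = exp(M − ⟨M⟩/2). Here M is a martingale with

$$\langle M\rangle\le C\gamma^2R_0^2L\Lambda/\sigma^2\le C\eta^2/\lambda^2 .$$

Thus |f−1| ≤ η except with probability 2e^{−cλ²}, and 𝔼⁰f² ≤ e. By Cauchy–Schwarz,

$$\mathbb E^0\big(|f-1|-\eta\big)^+\le\delta.\tag{6}$$

In the window of Lemma 4, the set {R ≤ R₀} has length at most R₀. The density on that window therefore also has second moment at most e. Lemma 4 and Cauchy–Schwarz give

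$$\hat{\mathbb P}\big(|Z_s|<wR(s)/2\big)\le2e^{-5\lambda}\qquad\text{whenever }R(s)>R_0.\tag{7}$$

At such times, outside this event, we have |ϑ| ≤ 1 − h(wR₀/4) ≤ δ. Consequently,

$$\mathrm{KL}(\hat{\mathbb P}\,\|\,\tilde{\mathbb P})=\frac1{2\sigma^2}\,\hat{\mathbb E}\int_0^t\vartheta^2\,\mathbf 1\{R>R_0\}\,ds\le Ce^{-2\lambda}.$$

By Pinsker's inequality, ℙ̂ and ℙ̃ are within Ce^{−λ} in total variation.

**Step 2: Summing over blocks.** Write Z_j for the state at time s_j, and let J be the last block that contains a zero of Z. Define

$$u_j(y)=\mathbb P^0(J\le j\mid Z_j=y),\quad \bar u_j(y)=\mathbb P^0(J\le j+1\mid Z_j=y),\quad c_j=\mathbb P^0(J\le j+1).$$

By symmetry, u_j is even, and

$$m_j(y):=\mathbb E^0[\operatorname{sgn}Z_n\mid Z_j=y]=\operatorname{sgn}(y)\,u_j(y).$$

Apply (5) and Lemma 3 to block j+1 and the even function u_{j+1}. This gives 𝔼⁰|ū_j(Z_j) − c_j| ≤ Cδ. For j+1 ≥ n, both terms simply equal 1.

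Now define the even function

$$g_j(y)=\mathbb E^0\big[\,|m_j(Z_j)-c_j\operatorname{sgn}y|\ \big|\ Z_{j-1}=y\big]\le2 .$$

The quantity inside the expectation is at most

$$2u_j(Z_j)\mathbf 1\{\text{block }j\text{ contains a zero}\}+(\bar u_j-u_j)(Z_j)+|\bar u_j(Z_j)-c_j| .$$

Taking expectations,

$$\mathbb E^0g_j(Z_{j-1})\le2\,\mathbb P^0(J=j)+\mathbb P^0(J=j+1)+C\delta.\tag{8}$$

For j ≥ 2, use (6) to replace ℙ̂ by ℙ⁰ on block j−1. The envelope (5) holds under both laws and g_j is even. Lemma 3 therefore removes the dependence on the state at the start of that block, and

$$\hat{\mathbb E}g_j(Z_{j-1})\le2\,\mathbb E^0g_j(Z_{j-1})+C\delta.\tag{9}$$

Given Z_{j−1} = y, the ℙ̂-mean of m_j(Z_j) − m_{j−1}(y) equals 𝔼⁰[(f−1)(m_j(Z_j) − c_j sgn y)], because f has mean one. By (6), its modulus is at most ηg_j(y) + Cδ. Sum over j, using m₀(0) = 0, g₁ ≤ 2, (8) and (9):

$$|\hat{\mathbb E}\operatorname{sgn}Z_n|\le8\eta+Cn\delta.\tag{10}$$

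**Step 3: The outcome.** The tax vanishes after time e^λ, so R(t) ≥ e^λ > R₀. By (7), (10) and the total variation bound, with probability at least 1/2 − 4η − Ce^{−λ} we have Y_t + γR(t) ≥ wR(t)/2. In that case Y_t ≥ we^λ/4, and (3) bounds the conditional probability of success by δ. ∎

## B Omitted Proofs: Section 5

Throughout, α > 4. A *segment* is a finite sequence of tax levels and holding times. Its *map* is the resulting flow map of ẏ = h(y) − Ty. The *ν-jet* of a map at a point is its Taylor polynomial of degree ν there.

### B.1 The maps that a flat tax can produce

**Lemma 5.** *Let ν ≥ 3. Every ν-jet at y\* close enough to that of the identity is the jet of a segment map. These maps can be chosen to depend continuously on the jet, in the C^{ν+1} topology on a fixed neighborhood of y\*.*

*Proof.* The analytic field h is complete and has a single zero, which is simple. It is therefore linearized by an odd analytic diffeomorphism Θ of ℝ with

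$$ay\,\Theta'(y)=h(\Theta(y)),\qquad\Theta'(0)=1.$$

Fix μ > 0 and a large s. A short, high tax approximates multiplication by μe^{−as}. Following this multiplication with T = 0 for time s gives Θ(e^{as}Θ^{−1}(μe^{−as}y)), which tends to Θ(μy) as s → ∞. Hence segment maps approximate y ↦ Θ(μy), locally uniformly with all derivatives in (y,μ).

Put Ψ(ξ) = ln Θ(e^ξ) and F = Ψ′ = H(Θ(e^ξ))/a. Lemma 1 gives two facts:

- As ξ → −∞, F = 1 + (b/a)e^{2ξ} + O(e^{4ξ}). The expansion can be differentiated.
- As ξ → +∞, F, (ln F)′ and (ln F)″ tend to zero. This follows from (ln F)′ = (yh′/h − 1)F at y = Θ(e^ξ).

Let G be the group of ν-jets at 0 of maps that fix 0 and have positive derivative there. Call this derivative g′ the *multiplier*, and let N be the subgroup with multiplier 1. Let Σ be the semigroup generated by the jets

$$g_\xi(z)=\Psi(\xi+z)-\Psi(\xi),\qquad\xi\in\mathbb R.$$

Let Σ° be the set of values that the product maps (ξ₁,…,ξ_m) ↦ g_{ξ_m}∘⋯∘g_{ξ₁} take at points where they are submersions. It is open and stable under multiplication by Σ on either side. We show that Σ° = G.

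*(i) Σ° is nonempty.* The derivative of g_ξ^{−1}∘g_{ξ+s} at s = 0 is the vector field 1 − F(ξ)/F(ξ+z). Suppose the jets of these fields do not span the Lie algebra of G. Then 1/F solves a linear differential equation with constant coefficients, so it is an exponential polynomial. Since 1/F − 1 is nonzero and tends to 0 at −∞, all its exponents have positive real part. This contradicts (ln F)′ → 0 at +∞.

So the fields span. Whenever a product map has rank below ν, a further factor on the left raises its rank.

*(ii) Both signs occur in orders two and three.* The range of F contains a neighborhood of 1. Every compact set of positive multipliers is therefore attained by a compact subset of Σ.

Let χ₁(g) = g″/g′ and χ₂(g) = g‴/g′ − (3/2)(g″/g′)², evaluated at 0. They satisfy

$$\chi_i(g\circ f)=\chi_i(g)(f')^i+\chi_i(f).$$

Suppose that ςχ_i ≥ 0 on Σ∩N, for some i and some sign ς. Associate with g the affine map A_g(x) = (g′)^i x + χ_i(g), so that A_{g∘f} = A_f∘A_g. If g′ ≠ 1, let x_g be its fixed point.

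For f, g ∈ Σ with g′ < 1 < f′, we must have ςx_f ≤ ςx_g. Otherwise, take j, m → ∞ with (f′)^j(g′)^m bounded above and away from zero. Then ςA_f^jA_g^m(0) → −∞. Correcting the multiplier by an element of a compact subset of Σ contradicts the assumption.

Choose Γ between these two families of fixed points. Then ς(A_g(Γ) − Γ) ≥ 0 for all g ∈ Σ. In particular,

$$\varsigma\big[\chi_i(g_\xi)+\Gamma(F(\xi)^i-1)\big]\ge0\qquad\text{for all }\xi .$$

Here χ₁(g_ξ) = (ln F)′ and χ₂(g_ξ) = (ln F)″ − ((ln F)′)²/2. Letting ξ → +∞ gives ςΓ ≤ 0. Letting ξ → −∞ gives ς(2+Γ) ≥ 0. Hence ς = 1 and Γ ≤ 0.

Let (−∞,ξ₁) be the maximal interval on which F > 1. There χ_i(g_ξ) ≥ 0, so ln F is nondecreasing if i = 1 and convex if i = 2. Both are impossible, because ln F is positive on the interval and tends to zero at both ends.

*(iii) Orders up to three.* The homomorphism χ = (χ₁,χ₂) identifies the 3-jets of elements of N with ℝ². Let g ∈ Σ∩N, and let u, ũ ∈ Σ have multipliers μ and 1/μ. Then χ_i(ũgⁿu) = nμ^iχ_i(g) + O(1).

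The closed convex cone generated by χ(Σ∩N) is thus invariant under (χ₁,χ₂) ↦ (μχ₁, μ²χ₂). Letting μ tend to 0 and to ∞ and using (ii), we find that this cone is ℝ². Hence χ(Σ∩N) comes within a bounded distance of every point. Meanwhile χ(Σ°∩N) is a nonempty open semigroup, so it contains arbitrarily large balls. Adding the two sets gives χ(Σ°∩N) = ℝ².

*(iv) Higher orders.* Suppose Σ°∩N attains all (j−1)-jets with multiplier 1, where 4 ≤ j ≤ ν. Its j-jets meet the subgroup {z + sz^j} ≅ ℝ in a nonempty open semigroup. This subgroup is central among the j-jets with multiplier 1.

Choose f, g, f̃, g̃ ∈ Σ°∩N whose (j−1)-jets are z+z², z+z^{j−1} and their inverses. The commutator of f and g has j-jet z ± (j−3)z^j. So the words fⁿgⁿf̃ⁿg̃ⁿ and gⁿfⁿg̃ⁿf̃ⁿ have j-jets z + sz^j with s = ±(j−3)n² + O(n), one of each sign. An open subsemigroup of ℝ that contains both signs is all of ℝ. Thus all j-jets with multiplier 1 are attained.

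By induction, Σ° contains N. Since all multipliers occur in Σ, we get Σ° = G.

Finally, consider a composition of maps Θ(μ_i ·) in logarithmic coordinates. Its jet at ln y\* consists of the value Ψ(ξ_m) and the element g_{ξ_m}∘⋯∘g_{ξ₁}. The ξ_i can be chosen freely through the μ_i. Use ξ_m to set the value and the inner factors to set the derivatives. Since Σ° = G, this gives a family whose jets depend submersively on the parameters at the identity jet. By the inverse function theorem, a sufficiently accurate approximation by segments still covers a neighborhood of that jet, with a smooth section. ∎

Write y = y\* + ρz, with ρ > 0 small.

**Lemma 6.** *Let ψ be a smooth increasing diffeomorphism of [−1,1], and let ε₁ > 0. For all small ρ, some segment map f, written in the coordinate z, satisfies ‖f−ψ‖_{C²} ≤ ε₁ and has the same values and derivatives as ψ at ±1. If ψ(0) = 0, we can also ensure f(0) = 0.*

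*Proof.* Subdivide the path (1−s)·id + sψ into n equal parts. This writes ψ as a composition of n maps id + V_i/n, with the V_i bounded in C³ uniformly in n.

Call the values and derivatives at ±1, together with the value at 0, the *five data* of a function. Approximate each V_i in C², to any prescribed accuracy, by a polynomial V with the same five data. The degree ν ≥ 4 and the coefficients can be bounded independently of i and n.

Take n = ⌈ρ^{1/2−ν}⌉. In the coordinate y, the jet of id + V/n is within O(√ρ) of the identity jet, so Lemma 5 realizes it. In the coordinate z, the Taylor remainder is O(ρ^ν) in C². The realized map is therefore id + (V + E(V))/n, where E is continuous and ‖E‖_{C²} = O(√ρ).

By Brouwer's theorem, there is a polynomial Q = O(√ρ) of degree at most four for which the five data of Q + E(V+Q) vanish. Replacing V by V+Q makes the five data of every factor exact. The discrete Gronwall inequality, applied to the compositions and their first two derivatives, gives the C² bound. ∎

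### B.2 Cells and coin tosses

By comparison, assume A ≥ 2 and γ = σ^A. We study (4) with θ = ±γ, in the coordinate ζ = artanh z. Fix the following smooth increasing diffeomorphisms of the ζ-line.

- *Shifts:* ζ ↦ ζ ± 1.
- *Hold:* an odd map that equals ζ/100 on [−1/4,1/4] and is the identity outside [−1/2,1/2].
- *Pushes:* a map that sends [−1/4,5/4] into [0.99,1.01] and is the identity outside [−1/2,3/2], together with its mirror image.
- *Split:* an odd map that has slope at least 3 on [−1/4,1/4], sends [1/4,5/4] into [0.99,1.01], and is the identity outside [−3/2,3/2].

In the coordinate z, each is a smooth diffeomorphism of [−1,1]. Realize them by Lemma 6, with fixed small ε₁ and ρ < y\*, and call the resulting segments *steps*. They do not depend on σ or A.

Values and derivatives are exact at z = ±1, so the error in z is O(ε₁(1−z²)²). In the coordinate ζ, each step therefore differs from its ideal map by O(ε₁e^{−2|ζ|}). On bounded sets, the derivatives differ by O(ε₁).

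Put d = ⌊ln(1/σ)/40⌋. The state is *in cell j*, for an integer |j| ≤ 2d, if |ζ−j| ≤ 1/10. Call a probability *negligible* if it is smaller than every power of σ.

We will use polynomially many steps. Outside a negligible event, σB oscillates by O(√σ) during each of them. By Gronwall's inequality, the noise and θ then change each step by O(√σ) in C¹ in the coordinate z. For |ζ| ≤ 4d+2, they change its value in the coordinate ζ by at most σ^{1/4}. We work outside this negligible event.

**Sweeps and moves.** A *sweep* shifts by 2d, then alternates holds with shifts by −1 until every cell has been held once, and finally shifts back. A *move* from j to j±1 shifts by −j, applies a push, shifts back, and sweeps.

During a move, the ideal position of a state visits each integer a bounded number of times. Near that position, each ideal step is either an isometry or sends the state within 1/100 of an integer. The accumulated errors are at most

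$$O(\varepsilon_1)\sum_{i\in\mathbb Z}e^{-2|i|}+O(d\sigma^{1/4})=O(\varepsilon_1)+o(1).$$

For small ε₁, the state therefore stays within 1/4 of its ideal position. Thanks to the hold in the sweep, it ends within 1/10. So a move sends cell j into cell j±1 and every other cell into itself. Errors do not accumulate from one move to the next.

**Tosses.** A *toss* consists of n = ⌈ln²(1/σ)⌉ holds, then n splits, then a sweep. It sends each cell with |j| > d into itself, since n(e^{−d} + σ^{1/4}) → 0.

**Lemma 7.** *There are a constant c₀ ∈ (0,1/4] and numbers p⁻ ∈ [c₀, 1−c₀] and p⁺ ≥ (1+γ)p⁻ for which the following holds, up to negligible errors. From any state in cell 0, a toss ends in cell 1 or cell −1. It ends in cell 1 with probability at least p⁺ if θ = γ, and at most p⁻ if θ = −γ.*

*Proof.* On I = [−1/4,1/4], the noisy holds have slope at most 1/2 and map I into itself. The noisy splits have slope at least 2 on I, and their images cover I.

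Let U^θ be the image of 0 under the n holds. Let U\*^θ ∈ I be the preimage of 0 under the n splits. Put D^θ = U^θ − U\*^θ. Starting elsewhere in cell 0 changes U^θ by at most 2^{−n}. Hence the toss ends in cell sgn D^θ whenever |D^θ| ≥ 2^{3−n}.

Comparison, with Gronwall's inequality on the last hold, gives D^γ ≥ D⁰ + 2c₁γ and D^{−γ} ≤ D⁰ − 2c₁γ for a constant c₁ > 0. Since 2^{3−n} ≪ γ, we may take

$$p^+=\mathbb P(D^0>-c_1\gamma),\qquad p^-=\mathbb P(D^0>c_1\gamma).$$

Decompose B on the last hold into a bridge and an independent standardized Gaussian increment g. Changing g adds a constant drift during that step. With all other randomness fixed, this gives

$$c\sigma\le\partial D^\theta/\partial g\le C\sigma .$$

In particular, the event |D^θ| < 2^{3−n} is negligible.

The noiseless holds and splits fix 0. The holds contract forward in time, and the splits contract backward in time. At g = 0 we therefore have |D⁰| ≤ Cσ∑2^{−|i|}ω_i. Here ω_i is the oscillation of the driving path on the i-th step, counted from the last hold. By Markov's inequality, |D⁰| ≤ Cσ at g = 0 with probability at least 1/2.

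Integrating over g on this event gives

$$\mathbb P(D^0>\sigma)\ge c,\qquad\mathbb P(D^0<-\sigma)\ge c,\qquad\mathbb P(|D^0|<c_1\gamma)\ge c\gamma/\sigma .$$

These inequalities imply the claims about p⁻ and p⁺. ∎

**Lemma 8 (Test).** *For every ε₂ > 0, there is a sequence of σ^{−O(1)} steps that takes cell 0 to cell 1 or cell −1, except with probability o(1). It ends in cell 1 with probability at least 1 − ε₂ − o(1) if θ = γ, and at most 3/4 + o(1) if θ = −γ.*

*Proof.* Read cell 1 as true and cell −1 as false. We evaluate an AND–OR formula of height i ≤ d on fresh tosses, while preserving all cells with |j| > d+i. A formula of height 0 is a toss.

For an OR gate at height i, run the subformulas in turn. After each one, use moves to carry cell 1 to cell d+i and cell −1 to cell 0. A state parked in cell d+i is unaffected by the remaining subformulas. At the end, carry cell 0 to −1 and cell d+i to 1. An AND gate is the mirror image.

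The sequence of steps does not depend on the outcomes. By the Markov property, the probability bounds multiply as they do for independent inputs, up to negligible errors.

Suppose a formula has bounds p⁻ ∈ [c₀, 1−c₀] and p⁺ ≥ (1+r)p⁻. Let m be an integer with (1−c₀)^m ≤ 1/2. Take the AND of m copies of the formula, and then the OR of n′ copies of the result. Choose n′ minimal such that

$$\beta:=\big(1-(p^-)^m\big)^{n'}\le1/2 .$$

Then β ≥ 1/4 and n′ ≤ ⌈c₀^{−m}⌉. By Bernoulli's inequality, the new bounds satisfy

$$p^-_{\rm new}=1-\beta\in[1/2,3/4],\qquad p^+_{\rm new}\ge1-\beta^{1+mr}.\tag{11}$$

Their difference is at least (1 − 2^{−mr})/4 ≥ min{mr,1}/8. So two levels replace r by min{mr,1}/8.

Start from r = γ = σ^A, and take a constant m ≥ 8e^{100A}. After ⌊d/2⌋ − 1 repetitions, r = 1/8. Apply the construction once more, with a constant m′ in place of m such that 2^{−m′/8} ≤ ε₂. Then (11) gives the stated probabilities.

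The formula has bounded fan-in and height at most d = O(ln(1/σ)), so its size is σ^{−O(1)}. Only the top two levels depend on ε₂. ∎

### B.3 Proof of Theorem 2

**Reset.** The function H is positive, tends to zero, and has negative derivative for large y. So, for a small constant T₁ > 0, there is y₁ > y\* with H > T₁ on [0,y₁), H < T₁ on (y₁,∞), and H′(y₁) < 0.

At this level, the drift in (2) has a repelling zero within O(γ) of the origin and attracting zeros near ±y₁. By Lemma 2, the state leaves a fixed neighborhood of the repelling zero in time O(ln(1/σ)), with probability 1 − o(1). It then follows the deterministic flow into any prescribed neighborhood of ±y₁.

Crossing an interval of fixed length against a drift bounded away from zero has negligible probability within polynomial time. Holding T₁ for time 1/σ therefore makes |Y| − y₁ tend to zero in probability, uniformly over bounded initial states.

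Now apply a constant level above sup H for the fixed time that carries y₁ to y\*. With probability 1 − o(1), |Y| ends in cell 0. If Y started bounded away from zero, it also keeps its sign with probability 1 − o(1).

**One round.** After an initial reset, each round consists of the test of Lemma 8, the level T = H(y\*) held for time 4y\*/γ, and a reset. All these operations keep Y in a fixed bounded set with probability 1 − o(1).

At the level H(y\*), the drift of |Y| points away from y\* on the two bands ρ/4 ≤ ||Y| − y\*| ≤ ρ/2, and is bounded away from zero there. Cells ±1 lie beyond these bands. So, except with probability o(1), |Y| does not return to y\* from either cell.

If S leads and the test ends in cell 1, then S still leads at the end of the round. Thus S loses the lead with probability at most ε₂ + o(1).

If W leads, the test ends in cell −1 with probability at least 1/4 − o(1). On (0,y\*) the drift is then at most −γ, so the mean exit time from this interval is at most y\*/γ. By Markov's inequality, Y reaches zero during the hold with probability at least 3/4 − o(1). From zero, comparison with γ = 0 and symmetry show that Y is negative at the end of the round with probability at least 1/2. So W loses the lead with probability at least 3/32 − o(1) ≥ 1/11.

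**Release.** After a constant number K of rounds, the probability that W leads is at most

$$(10/11)^K+11\varepsilon_2+o(1).$$

Choose K and ε₂ so that this is below ε/2, and then remove the tax. If S leads, Y is near −y\*, and (3) gives success with probability 1 − o(1).

All tax levels come from a finite list that depends only on α. The total duration is σ^{−O(1)}, with an exponent that depends only on α and A. By comparison, the same schedule works for every γ ∈ [σ^A, 1). ∎
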